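# Oracle Inequalities for the Singular Value Thresholding Algorithm in Ill-Conditioned Noisy Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a learning theory for the early-stopped singular value thresholding (SVT) algorithm. Each entry of an $n\times n$ matrix with singular values $s_j$ is observed independently with probability $p$, in independent sub-Gaussian noise of level $\sigma$. The threshold is at least $s_1$ and the step sizes are at most $3/(2p)$. We assume $np\ge C\mathcal N^5\log^2n$, where $\mathcal N$ is a coherence-weighted effective dimension, at most $\mu r$ for a $\mu$-incoherent matrix of rank $r$. We prove that with high probability a suitably stopped iterate has squared Frobenius error $O(\sum_j\min\{s_j^2,\sigma^2n/p\})$. No exact low rank, bounded condition number, spectral gap or minimal signal strength is required. If the matrix has rank $r$, its nonzero singular values are much larger than $\sigma\sqrt{n/p}$, and $np\gg\mathcal N^2\log^2 n$, then under Gaussian noise the iterate attains the oracle risk with constant $1+o(1)$, without debiasing. The oracle inequality also holds for nuclear norm regularized least squares. The main tool is a random reproducing kernel Hilbert space on which the sampling error is small for all matrices simultaneously.

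**Keywords:** matrix completion, singular value thresholding, early stopping, oracle inequality, mirror descent, reproducing kernel

**AMS Subject Classifications:** 68Q32, 62H12, 15A83, 60B20

## 1 Introduction

Noisy matrix completion asks for an estimate of a large matrix from a small random set of inexact entries. The singular value thresholding (SVT) algorithm of Cai, Candès and Shen [8] is one of the standard methods for this task.

Let $M\in\mathbb R^{n\times n}$, let $\Omega$ contain each index pair independently with probability $p$, and let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero. We observe $b=\mathcal P_\Omega(M+\xi)$, where $\xi$ is noise of level $\sigma$. SVT starts from $X^1=Y^1=0$ and computes

$$\begin{cases}Y^{k+1}=Y^k+\delta_k\,(b-\mathcal P_\Omega X^k),\\ X^{k+1}=\mathcal D_\tau(Y^{k+1}),\end{cases}\tag{1}$$

where $\mathcal D_\tau$ replaces each singular value $s$ by $(s-\tau)_+$. Lei and Zhou [20] viewed (1) as mirror descent with the mirror map $\Psi(X)=\tau\|X\|_*+\frac12\|X\|_F^2$. For small steps and $b\neq0$, they proved that $X^k$ converges in Bregman distance to the minimizer of $\Psi$ subject to $\mathcal P_\Omega X=b$ exactly when $\sum_k\delta_k=\infty$. This limit interpolates the noise, so in practice the algorithm is stopped early [8]. Lei and Zhou asked for a learning theory of SVT with noise. General results on early stopping [21] give an error of the order of the square root of the norm of the noise.

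A natural benchmark is the ideal risk

$$\sum_j\min\{s_j^2,\nu^2\},\qquad \nu=\sigma\sqrt{n/p},\tag{2}$$

where $s_j$ are the singular values of $M$. It is the order of the error of an oracle that estimates the components above the noise level and discards the others. Candès and Plan [11] attained it under the restricted isometry property, which entry sampling does not have.

For entry sampling, the bounds of [18, 19, 22] contain $\max\{\sigma,\|M\|_\infty\}$ in place of $\sigma$, so they do not vanish with the noise. The bound of [10] loses a power of $n$. The order $r\nu^2$ for rank $r$ was reached by Keshavan, Montanari and Oh [17] with a nonconvex method and by Chen, Chi, Fan, Ma and Yan [12] with the convex relaxation. In both works the error bound and the sample size grow polynomially with $\kappa=s_1/s_r$. For instance, [12] assumes $np\gtrsim\kappa^4\mu^2r^2\log^3n$ and $s_r\gtrsim\nu\sqrt{\kappa^4\mu r\log n}$, where $\mu$ is the incoherence parameter. Under conditions of the same kind, a debiasing step gives the exact oracle constant [13]. The specially designed methods of [14, 15, 16] handle large $\kappa$, but their guarantees do not give (2).

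In this paper we show that the unmodified iteration (1) attains (2) up to an absolute constant. The matrix may have full rank and any condition number, provided that $np/\log^2n$ exceeds a fixed power of its effective dimension at the noise level. For a matrix of rank $r$, SVT also attains the exact oracle constant as soon as $s_r/\nu\to\infty$ and the sample is large enough. This is a matrix completion counterpart of the unbiasedness of Bregman iterations in sparse regression [23]. The same method removes the conditions on $\kappa$ and on the signal strength for the convex relaxation. Our sample size is not optimal in the rank: without noise, nearly linear dependence on $r$ is known for other methods [9, 24].

The difficulty is that the iterates depend on $\Omega$, and that for ill-conditioned matrices they must be controlled over arbitrarily many steps. Leave-one-out arguments [1, 12] usually compare an algorithm with modified runs of the same algorithm. We use such an argument only once, to construct a reproducing kernel that does not refer to any algorithm. In the norm of this kernel the sampling error is small for every matrix. The analysis of SVT then becomes deterministic, and combines the one-step Bregman identity of [20] with a regularity estimate in the kernel norm.

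## 2 Main Results

We first fix the model and notation. Let $n\ge3$. The entries of $\xi$ are independent, independent of $\Omega$, centered, and satisfy $\mathbb E\exp(\xi_{ij}^2/\sigma^2)\le2$. The value $\sigma=0$ means $\xi=0$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $|\cdot|$ for the Euclidean norm. The letters $c,C,C'$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$.

Let $M=\sum_js_ju_jv_j^\top$ be a singular value decomposition with $s_1\ge s_2\ge\dots>0$. Fix a resolution $\rho\ge\nu$. Let $r$ be the number of singular values larger than $\rho$, and let $L$ be the number of dyadic intervals $(2^{m-1},2^m]$, $m\in\mathbb Z$, that contain one of them. The **effective dimension** at resolution $\rho$ is

$$\mathcal N=\max\Big\{1,\ n\max_i\sum_j\min\{1,s_j/\rho\}\,u_j(i)^2,\ n\max_i\sum_j\min\{1,s_j/\rho\}\,v_j(i)^2\Big\},$$

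where the minima equal $1$ if $\rho=0$. It is an analogue of the maximal marginal degrees of freedom in kernel regression [3]. Our condition on the sample size is

$$np\ge C\,\mathcal N^2\max\{1,rL^2\}\log^2n.\tag{3}$$

Since $L\le r\le\mathcal N$, it holds whenever $np\ge C\mathcal N^5\log^2n$. If $M$ is $\mu$-incoherent, meaning that the rows of both matrices of singular vectors have squared norm at most $\mu\operatorname{rank}(M)/n$, then $\mathcal N\le\mu\operatorname{rank}(M)$.

We call the parameters of (1) **admissible** if $\tau>0$, $\tau\ge\|M\|$ and $0<\delta_k\le\frac3{2p}$ for all $k$. This includes the step size $1.2/p$ used in [8]. The regularization level after $T$ steps is

$$\lambda_T=\tau\Big[p\sum_{k=1}^T\delta_k\Big]^{-1}.$$

Our first main result, proved in Section 4, is an oracle inequality along the path of the algorithm.

**Theorem 1.** *There are absolute constants $c,C$ such that, under (3), the following holds with probability at least $1-n^{-10}$. For all admissible parameters and all $T$ with $\lambda_T\ge C\rho$,*

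$$\|X^{T+1}-M\|_F^2\le C\sum_j\min\{s_j^2,\lambda_T^2\}\qquad\text{and}\qquad\operatorname{rank}X^{T+1}\le\#\{j:s_j>c\lambda_T\}.$$

Taking $\rho=\nu$ and stopping when $\lambda_T$ is a sufficiently large constant multiple of $\nu$ gives (2). This rule needs neither the rank nor the individual singular values. One event serves all parameters, so $\tau$, $\delta_k$ and $T$ may depend on the data.

As an example of full rank, let $s_j=nj^{-\alpha}$ with $\alpha>1$, and let the singular vectors have entries $O(n^{-1/2})$. Then $r$ and $\mathcal N$ are of order $(n/\rho)^{1/\alpha}$ for $\rho<n$ in the range allowed by (3). For $np\gg\log^4n$, the smallest permitted $\rho$ and a corresponding stopping time give

$$n^{-2}\|X^{T+1}-M\|_F^2=O\Big(\big(\tfrac{\sigma^2}{np}\big)^{1-\frac1{2\alpha}}+\big(\tfrac{\log^4n}{np}\big)^{\frac{2\alpha-1}3}\Big).$$

Our second main result, proved in Section 5, identifies the leading term of the error. Let $U=(u_1,\dots,u_r)$ and $V=(v_1,\dots,v_r)$. Let $\mathcal P_{\mathcal T}$ be the orthogonal projection onto $\mathcal T=\{UA^\top+BV^\top:A,B\in\mathbb R^{n\times r}\}$.

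**Theorem 2.** *There are absolute constants $c,C,C'$ with the following property. Let $\rho=\nu$, let $M$ have rank $r\ge1$ with $s_r\ge C\nu$, and assume (3). With probability at least $1-n^{-10}$, the following statements hold for all admissible parameters and all $T$ with $\lambda_T\ge C\nu$.*

*(a) $\|X^{T+1}-M\|_F\le C'\|M\|_F\,e^{-cs_r/\lambda_T}+C'\sqrt r\,\nu$.*

*(b) If also $\lambda_T\le s_r/C$, then*

$$\big\|X^{T+1}-M-p^{-1}\mathcal P_{\mathcal T}\mathcal P_\Omega\xi\big\|_F^2\le C'\Big(\frac{\mathcal N\log n}{\sqrt{np}}+\frac{\lambda_T}{s_r}\Big)r\lambda_T^2.$$

To interpret (b), suppose that the $\xi_{ij}$ have a common variance $v>0$ with $\sigma^2=O(v)$, and put $d=\dim\mathcal T=r(2n-r)$. The quadratic form $\|p^{-1}\mathcal P_{\mathcal T}\mathcal P_\Omega\xi\|_F^2$ has mean $dv/p$. Its variance is $O(dv^2/p^2)$, because the diagonal entries of $\mathcal P_{\mathcal T}$ are at most $2\mathcal N/n\le p$. Consider problems as in Theorem 2 with $s_r/\nu\to\infty$, $np/(\mathcal N\log n)^2\to\infty$ and $C\nu\le\lambda_T=O(\nu)$. Then

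$$\|X^{T+1}-M\|_F^2=(1+o_{\mathbb P}(1))\,\frac{v\,r(2n-r)}p .$$

This is the asymptotic risk of the least squares oracle that knows $\mathcal T$ [10, 13]. The ratio $s_r/\nu$ may diverge arbitrarily slowly, and $s_1/s_r$ arbitrarily fast.

Our third main result, proved in Section 3, concerns the convex relaxation

$$\min_X\ \frac1{2p}\|\mathcal P_\Omega X-b\|_F^2+\lambda\|X\|_*.\tag{4}$$

**Theorem 3.** *There is an absolute constant $C$ such that, if $np\ge C\mathcal N^2\max\{1,r\}\log^2n$, the following holds with probability at least $1-n^{-10}$. For every positive $\lambda\ge C\rho$, problem (4) has a unique solution $\widehat X$. It has rank at most $\#\{j:s_j>\lambda/2\}$ and satisfies*

$$\|\widehat X-M\|\le2\lambda,\qquad\|\widehat X-M\|_F^2\le C\sum_j\min\{s_j^2,\lambda^2\},\qquad\|\widehat X-M\|_\infty\le C\,\frac{\mathcal N\log n}n\,\lambda .$$

We do not know whether (3) can be weakened to a condition that is linear in $\mathcal N$ up to logarithms.

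## 3 Construction of the Kernel

We look for a space of vectors with small entries that contains the leading singular vectors of $M$. It should be stable under entrywise products and under multiplication by the sampling and noise matrices. Vectors generated by such operations occur in the tree expansions of message passing algorithms [5], and powers of the sampling error were bounded entrywise in [15]. Here we collect all of them in one Hilbert space.

We write $\circ$ for the entrywise product and $\preceq$ for the positive semidefinite order. The row-wise Kronecker product $\Phi\odot\Phi'$ satisfies $(\Phi\odot\Phi')(\Phi\odot\Phi')^\top=\Phi\Phi^\top\circ\Phi'\Phi'^\top$. By Schur's theorem, $A\circ B$ is monotone in $A,B\succeq0$, and $\|A\circ B\|\le\|B\|\max_iA_{ii}$ for such matrices.

**Lemma 4.** *Let $G_1,G_2$ be symmetric random $2n\times2n$ matrices with zero diagonal. Assume that the pairs $((G_1)_{ij},(G_2)_{ij})$, $i<j$, are independent and centered, and that*

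$$\mathbb E|(G_a)_{ij}|^l\le\frac{l!}{2n(\log n)^{l-2}},\qquad l\ge2,\quad a=1,2.\tag{5}$$

*Let $\gamma>0$, and let $0\preceq K_0\preceq I$ be deterministic with diagonal entries at most $\gamma/\log n$. Outside an event of probability at most $8n^{-12}$, if $\|G_1\|,\|G_2\|\le1$, there is a matrix $K$ with*

$$K_0\preceq K\preceq2I,\qquad K_{ii}\le4\gamma,\qquad K\circ K\preceq120^2\gamma K,\qquad G_aKG_a\preceq120^2K.$$

*If $K_0$ is block diagonal with two $n\times n$ blocks, and the corresponding blocks of $G_1,G_2$ vanish, then $K$ is block diagonal.*

*Proof.* Put $\theta=1/120$, $\Phi_0=(K_0/\gamma)^{1/2}$, and define by concatenation of columns

$$\Phi_{m+1}=\big[\Phi_0,\ \theta\,\Phi_m\odot\Phi_m,\ \theta G_1\Phi_m,\ \theta G_2\Phi_m\big].$$

The matrices $\Gamma_m=\Phi_m\Phi_m^\top$ satisfy

$$\Gamma_{m+1}=\Gamma_0+\theta^2\big(\Gamma_m\circ\Gamma_m+G_1\Gamma_mG_1+G_2\Gamma_mG_2\big),\tag{6}$$

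so they increase with $m$. Let $G_a^{(i)}$ be $G_a$ with row and column $i$ set to zero. Define $\Phi_m^{(i)}$ and $\Gamma_m^{(i)}$ from these matrices in the same way.

Call a positive semidefinite matrix *tame* if its diagonal entries are at most $9$ and its trace is at most $4n/\log n$. The matrix $\Gamma_0$ is tame. Let $\Gamma^{(i)}$ be the last tame member of the increasing sequence $(\Gamma_m^{(i)})_m$, or its limit if all members are tame. Then $\Gamma^{(i)}$ is tame and independent of the $i$th rows of $G_1,G_2$.

We use Bernstein's inequality in Hilbert space [25, Chapter 3]. It states that independent centered vectors with $\sum_j\mathbb E|Z_j|^l\le\frac{l!}2B^2h^{l-2}$ for all $l\ge2$ satisfy

$$\mathbb P\Big(\Big|\sum_jZ_j\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2(B^2+hx)}\Big).$$

Conditionally on $\Gamma^{(i)}$, apply it to $e_i^\top G_a(\Gamma^{(i)})^{1/2}$ with $B^2=4/\log n$, $h=3/\log n$ and $x=80$. The resulting probability is at most $2n^{-13}$. A union bound and monotonicity show that, outside an event of probability $8n^{-12}$,

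$$|e_i^\top G_a\Phi_m^{(i)}|\le80\quad\text{for all }i,a,m\text{ such that }\Gamma_m^{(i)}\text{ is tame}.\tag{7}$$

Assume (7) and $\|G_a\|\le1$. We prove by induction on $m$ that, for all $i$,

$$|e_i^\top\Phi_m|\le2,\qquad\|\Phi_m-\Phi_m^{(i)}\|_F\le1,\qquad\|\Phi_m^{(i)}\|_F^2\le\frac{4n}{\log n},\qquad\|\Gamma_m\|\le\frac2\gamma.\tag{8}$$

This is clear for $m=0$. If it holds for $m$, the rows of $\Phi_m^{(i)}$ have norm at most $3$, so $\Gamma_m^{(i)}$ is tame. Hence $|e_i^\top G_a\Phi_m|\le81$, and

$$|e_i^\top\Phi_{m+1}|^2\le1+\theta^2(16+2\cdot81^2)\le4.$$

Since $G_a-G_a^{(i)}=e_ie_i^\top G_a+G_ae_ie_i^\top$, we have $\|G_a\Phi_m-G_a^{(i)}\Phi_m^{(i)}\|_F\le1+80+3$. Also $\|\Phi_m\odot\Phi_m-\Phi_m^{(i)}\odot\Phi_m^{(i)}\|_F\le2+3$. Therefore

$$\|\Phi_{m+1}-\Phi_{m+1}^{(i)}\|_F^2\le\theta^2(25+2\cdot84^2)\le1.$$

The last two bounds in (8) follow from

$$\|\Phi_{m+1}^{(i)}\|_F^2\le\frac{2n}{\log n}+11\theta^2\|\Phi_m^{(i)}\|_F^2,\qquad\|\Gamma_{m+1}\|\le\frac1\gamma+6\theta^2\|\Gamma_m\|.$$

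Thus $\Gamma_m$ converges to a fixed point $\Gamma$ of (6), and $K=\gamma\Gamma$ has the stated properties. The recursion (6) preserves the block structure. □

We now apply the lemma to our model. Write $M=M_++M_-$ with $M_+=\sum_{j\le r}s_ju_jv_j^\top$, and set

$$\mathcal H=p^{-1}\mathcal P_\Omega-\mathcal I,\qquad W=p^{-1}(b-\mathcal P_\Omega M_+),\qquad\gamma=\frac{\mathcal N\log n}n .$$

For positive definite $K_1,K_2\preceq I$ define two norms

$$\|Z\|_K=\|K_1^{-1/2}ZK_2^{-1/2}\|_F,\qquad\|Z\|_\diamond=\max\big\{\|K_1^{-1/2}ZK_2^{1/2}\|,\ \|K_2^{-1/2}Z^\top K_1^{1/2}\|\big\}.$$

The second measures $Z$ and $Z^\top$ as operators between the spaces with reproducing kernels $K_1$ and $K_2$. We have $\|Z\|_F\le\|Z\|_K$. We also have $\|Z\|\le\|Z\|_\diamond$, since $Z^\top Z$ is similar to the product of the two matrices in the maximum. We call a pair $(\widehat U,\widehat V)$ of matrices with orthonormal columns **regular** if $\|K_1^{-1/2}\widehat U\|\le2$ and $\|K_2^{-1/2}\widehat V\|\le2$.

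**Proposition 5.** *Assume $np\ge\mathcal N^2\log^2n$, and let $\varepsilon=C\mathcal N\log n/\sqrt{np}$ for a suitable absolute constant $C$. With probability at least $1-n^{-10}$ there are positive definite $K_1,K_2$ for which the following statements hold.*

*(a) $UU^\top\preceq K_1\preceq I$, $VV^\top\preceq K_2\preceq I$, and all diagonal entries of $K_1,K_2$ are $\lesssim\gamma$.*

*(b) $\|\mathcal HZ\|_\diamond\le\varepsilon\|Z\|_K$ for every matrix $Z$.*

*(c) $|\langle\mathcal HZ,Z\rangle|\le\varepsilon\|Z\|_F^2$ for every regular pair $(\widehat U,\widehat V)$ and every $Z=\widehat UA^\top+B\widehat V^\top$.*

*(d) $\|W\|_\diamond\lesssim\rho$.*

By (a), $K_1U=U$ and $K_2V=V$. In particular, $K_1$ commutes with the orthogonal projection onto any subspace of the range of $U$, and likewise for $K_2$. We use this throughout.

*Proof.* The Cauchy–Schwarz inequality gives $\|M_-\|_\infty\le\rho\mathcal N/n$. Put $\sigma'=\sigma+\|M_-\|_\infty$, so that $\sigma'\sqrt{n/p}\le2\rho$. Let $\chi_{ij}$ be the indicator of $(i,j)\in\Omega$, and define

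$$G_{ij}=\frac{\chi_{ij}-p}{C_0\sqrt{np}},\qquad G'_{ij}=\frac{\chi_{ij}\xi_{ij}+(\chi_{ij}-p)(M_-)_{ij}}{C_0\,\sigma'\sqrt{np}},$$

with $G'=0$ if $\sigma'=0$. Let $G_1,G_2$ be the symmetric $2n\times2n$ matrices with zero diagonal blocks and upper right blocks $G,G'$. They satisfy (5) for a large absolute $C_0$, because $np\ge\log^2n$.

By [4, Corollary 3.12 and Remark 3.13], a symmetric $2n\times2n$ matrix with independent centered entries bounded by $h$, and with row sums of variances at most $B^2$, has norm larger than $4B+x$ with probability at most $2ne^{-cx^2/h^2}$. Truncate the $\xi_{ij}$ at a large multiple of $\sigma\sqrt{\log n}$. This changes $\xi$ with probability at most $n^{-13}$ and changes each mean by at most $\sigma n^{-2}$. Applying the cited bound after recentering gives $\|G_1\|,\|G_2\|\le1$ with probability at least $1-n^{-12}$, for large $C_0$.

Let $K_M$ be block diagonal with blocks $\sum_j\min\{1,s_j/\rho\}u_ju_j^\top$ and $\sum_j\min\{1,s_j/\rho\}v_jv_j^\top$. Lemma 4 with $K_0=\frac12(K_M+I/n)$ gives a positive definite, block diagonal $K$. The total failure probability is at most $9n^{-12}\le n^{-10}$. Let $\Pi=\operatorname{diag}(UU^\top,VV^\top)$, so that $\Pi\preceq2K$, and put

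$$\widehat K=\operatorname{diag}(K_1,K_2)=\Pi+\tfrac12(I-\Pi)K(I-\Pi).$$

The inequality $|x+y|^2\le2|x|^2+2|y|^2$ and $K\preceq2I$ give $K/4\preceq\widehat K\preceq7K$. This proves (a), and also

$$K_M\preceq C\widehat K,\qquad\widehat K\circ\widehat K\preceq C\gamma\widehat K,\qquad G_a\widehat KG_a\preceq C\widehat K.\tag{9}$$

For (b), note that $\mathcal HZ=C_0\sqrt{n/p}\,(G\circ Z)$. Write $Z=K_1^{1/2}AK_2^{1/2}$. For every vector $x$,

$$(G\circ Z)K_2^{1/2}x=\Phi\,(\operatorname{vec}A\otimes x),\qquad\Phi=K_1^{1/2}\odot\big(G(K_2^{1/2}\odot K_2^{1/2})\big),$$

where $\operatorname{vec}A$ lists the entries of $A$ by rows. By (9),

$$\Phi\Phi^\top=K_1\circ\big(G(K_2\circ K_2)G^\top\big)\preceq C\gamma^2K_1.$$

Hence $\|K_1^{-1/2}(G\circ Z)K_2^{1/2}\|\lesssim\gamma\|A\|_F=\gamma\|Z\|_K$. The transpose is treated in the same way. Since $\gamma\sqrt{n/p}=\mathcal N\log n/\sqrt{np}$, (b) follows.

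For (c), we may assume $\widehat U^\top B=0$, so that $\|Z\|_F^2=\|A\|_F^2+\|B\|_F^2$. Let $a_j,b_i,\widehat U_i,\widehat V_j$ denote the rows of the four factors. The vector $f=\widehat Ua_j$ satisfies $ff^\top\preceq4|a_j|^2K_1$. By (9) and (a),

$$\Big(\sum_iG_{ij}f_i^2\Big)^2\le16|a_j|^4\big(G^\top(K_1\circ K_1)G\big)_{jj}\lesssim\gamma^2|a_j|^4 .$$

Thus $|\langle G\circ(\widehat UA^\top),\widehat UA^\top\rangle|\lesssim\gamma\|A\|_F^2$, and similarly for $B\widehat V^\top$. For the cross term we use a standard spectral bound, as in [6]. Regularity gives $|\widehat U_i|^2,|\widehat V_j|^2\lesssim\gamma$, so

$$\Big|\sum_{i,j}G_{ij}\big\langle\widehat U_i\otimes b_i,\ a_j\otimes\widehat V_j\big\rangle\Big|\lesssim\|G\|\,\gamma\,\|A\|_F\|B\|_F.$$

This proves (c).

Finally, $W=M_-+C_0\sigma'\sqrt{n/p}\,G'$. We have $\|G'\|_\diamond\lesssim1$ by (9). We have $\|M_-\|_\diamond\lesssim\rho$ by (9) and $\operatorname{diag}(M_-M_-^\top,M_-^\top M_-)\preceq\rho^2K_M$. This proves (d). □

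The result on the convex relaxation now follows from a fixed point argument.

*Proof of Theorem 3.* We work on the event of Proposition 5. By the optimality condition, the solutions of (4) are the fixed points of the continuous map

$$X\mapsto X'=\mathcal D_\lambda(Y),\qquad Y=M_++E,\qquad E=\mathcal H(M_+-X)+W.$$

Suppose $\|X-M_+\|_K\le5\sqrt r\lambda$. If the constant in the theorem is large, then $\varepsilon<1$ and $\|E\|_\diamond\le\lambda/4$. Let $\widehat U,\widehat V$ and the diagonal matrix $S$ contain the singular vectors and values of $Y$ with singular value at least $\lambda$. By Weyl's inequality, their number is at most $r_0=\#\{j:s_j>\lambda/2\}\le r$.

Put $P=I-UU^\top$, $Q=I-VV^\top$ and $\zeta=\max\{\|K_1^{-1/2}P\widehat U\|,\|K_2^{-1/2}Q\widehat V\|\}$. From $P\widehat U=PE\widehat VS^{-1}$ and $Q\widehat V=QE^\top\widehat US^{-1}$ we get $\zeta\le(1+\zeta)/4$. So $\zeta\le1/3$, and $(\widehat U,\widehat V)$ is regular. Next,

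$$X'-M_+=UU^\top(X'-M_+)VV^\top+PX'+UU^\top X'Q .$$

We have $\|X'-M_+\|\le\|X'-Y\|+\|E\|\le5\lambda/4$. Since $PX'=PE\widehat V(I-\lambda S^{-1})\widehat V^\top$,

$$\|K_1^{-1/2}PX'K_2^{-1/2}\|\le(\lambda/4)(4/3)^2,$$

and the same bound holds for $X'Q$. Therefore

$$\|K_1^{-1/2}(X'-M_+)K_2^{-1/2}\|\le3\lambda.\tag{10}$$

As $X'-M_+$ has rank at most $2r$, this gives $\|X'-M_+\|_K\le5\sqrt r\lambda$. By Brouwer's theorem the map has a fixed point $\widehat X$ in this ball.

The rank bound was shown above, and $\|\widehat X-M\|\le5\lambda/4+\rho\le2\lambda$. Let $M_0=\sum_{j\le r_0}s_ju_jv_j^\top$. Then $\widehat X-M_0$ has rank at most $2r_0$ and norm at most $3\lambda$, which gives the Frobenius bound. The entrywise bound follows from (10), Proposition 5(a) and $\|M_-\|_\infty\le\rho\mathcal N/n$.

All solutions of (4) agree on $\Omega$, by strict convexity of the squared norm. Hence they share the nuclear norm subgradient $(Y-\widehat X)/\lambda$, where $Y$ corresponds to $\widehat X$. Its singular spaces for the singular value $1$ are the ranges of $\widehat U$ and $\widehat V$. So every solution has the form $\widehat UA\widehat V^\top$, and Proposition 5(c) gives uniqueness. □

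## 4 Oracle Inequality for SVT

This section proves Theorem 1 by a deterministic argument on the event of Proposition 5, with $\varepsilon\le1/10$. While the accumulated sampling error is small, the iterates have regular singular vectors, and mirror descent controls their Frobenius error. A regularity estimate then bounds the error in the kernel norm, which in turn keeps the accumulated sampling error small.

For $X=\mathcal D_\tau(Y)$ we have $Y\in\partial\Psi(X)$ [8, 20]. The Bregman distance is

$$D^Y(Z,X)=\Psi(Z)-\Psi(X)-\langle Z-X,Y\rangle\ge\tfrac12\|Z-X\|_F^2 .$$

Let $\phi(x)=x/(x+\tau)$, and write $\operatorname{abs}(X)=(X^\top X)^{1/2}$. The following elementary facts are proved in the appendix.

**Lemma 6.** *Let $X=\mathcal D_\tau(Y)$, and let $Z$ have positive singular values $z_1\ge\dots\ge z_l$.*

*(a) The matrices $A=\phi(\operatorname{abs}(X^\top))$ and $B=\phi(\operatorname{abs}(X))$ satisfy $X=AY=YB$, $0\preceq B\preceq I$, $YBY^\top\succeq\tau^2A$, $\tau^2B^2\preceq X^\top X$ and $\|B-\phi(\operatorname{abs}(Z))\|_F\le\sqrt2\|X-Z\|_F/\tau$.*

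*(b) There are numbers $d_j\ge0$ with $\sum_jd_j^2\le7\|X-Z\|_F^2$ and*

$$D^Y(Z,X)\le\tfrac12\|X-Z\|_F^2+2\tau\sum_{j\le l}\min\{z_j,d_j^2/z_j\}.$$

*(c) Let $P_Z,Q_Z$ project onto the orthogonal complements of the column and row spaces of $Z$. Every matrix $X'$ of rank at most $l$ satisfies $\|P_ZX'Q_Z\|_*\le3\|X'-Z\|_F^2/z_l$.*

Fix admissible parameters and a truncation $M_0=\sum_{j\le r_0}s_ju_jv_j^\top$ with $1\le r_0\le r$. Let $U_0,V_0$ contain its singular vectors, and put $P=I-U_0U_0^\top$ and $Q=I-V_0V_0^\top$. We treat everything else in the data as noise, and assume that a number $w$ satisfies

$$\|W_0\|_\diamond\le w\le3\tau,\qquad\text{where } W_0=p^{-1}(b-\mathcal P_\Omega M_0).$$

Define

$$\eta_k=p\delta_k\le\tfrac32,\qquad t_k=\sum_{j<k}\eta_j,\qquad\Delta^k=M_0-X^k,\qquad E^k=\mathcal H\Delta^k+W_0 .$$

The excess empirical error is

$$F(X)=\frac1{2p}\|\mathcal P_\Omega(M_0-X)\|_F^2+\langle W_0,M_0-X\rangle,$$

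and the iteration (1) becomes

$$Y^{k+1}=Y^k-\eta_k\nabla F(X^k)=Y^k+\eta_k(\Delta^k+E^k).\tag{11}$$

We measure the accumulated perturbation by the nondecreasing sequence

$$\omega_k=\frac1\tau\sum_{j<k}\eta_j\|E^j\|_\diamond\le\frac\varepsilon\tau\sum_{j<k}\eta_j\|\Delta^j\|_K+\frac{wt_k}\tau.\tag{12}$$

Let $A_k,B_k$ be the matrices of Lemma 6(a) for $(X^k,Y^k)$. Let $\widehat U_k,\widehat V_k$ contain the singular vectors of $X^k$ with positive singular values.

The next lemma shows that perturbations are not amplified, however many steps are taken.

**Lemma 7.** *If $\omega_k\le1/10$, then*

$$\|K_1^{-1/2}PY^kK_2^{1/2}\|\le3\tau\omega_k,\qquad\|K_1^{-1/2}P\widehat U_k\|\le5\omega_k,$$

*and the same bounds hold with rows and columns exchanged. In particular, $(\widehat U_k,\widehat V_k)$ is regular and $\operatorname{rank}X^k\le r_0$.*

*Proof.* Define $\alpha,\beta\ge0$ by

$$\alpha^2=\Big\|\sum_{j<k}\eta_jK_1^{-1/2}PA_jPK_1^{-1/2}\Big\|,\qquad\beta^2=\Big\|\sum_{j<k}\eta_jK_2^{-1/2}QB_jQK_2^{-1/2}\Big\|.$$

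Consider first the homogeneous recursion $z_{j+1}=(I-\eta_jB_j)z_j$, started from $z_l=z$ at some index $l\le k$. Put $h_j=z_j-Qz$. Using $B_j^2\preceq B_j$ and $2-\eta_j\ge1/2$, we find

$$\begin{aligned}|h_{j+1}|^2&\le|h_j|^2-\eta_j(2-\eta_j)\langle z_j,B_jz_j\rangle+2\eta_j\langle Qz,B_jz_j\rangle\\&\le|h_j|^2-\tfrac14\eta_j\langle z_j,B_jz_j\rangle+4\eta_j\langle Qz,B_jQz\rangle .\end{aligned}$$

We have $|h_l|\le|K_2^{1/2}z|$ and $|K_2^{1/2}z_k|\le|h_k|+|K_2^{1/2}z|$. Summation therefore gives

$$\Big(\sum_{l\le j<k}\eta_j\langle z_j,B_jz_j\rangle\Big)^{1/2}\le2(1+2\beta)|K_2^{1/2}z|,\qquad|K_2^{1/2}z_k|\le(2+2\beta)|K_2^{1/2}z|.\tag{13}$$

Now let $x$ be a unit vector, $a=PK_1^{-1/2}x$ and $y_j=(Y^j)^\top a$. Since $M_0^\top a=0$ and $X^j=Y^jB_j$, (11) gives

$$y_{j+1}=(I-\eta_jB_j)y_j+\eta_j(E^j)^\top a,\qquad y_1=0.$$

Here $|K_2^{1/2}(E^j)^\top a|\le\|E^j\|_\diamond$. So $(y_j)$ is a sum of solutions of the homogeneous recursion, and (13) with Minkowski's inequality yields

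$$\Big(\sum_{j<k}\eta_j\langle y_j,B_jy_j\rangle\Big)^{1/2}\le2(1+2\beta)\tau\omega_k,\qquad|K_2^{1/2}y_k|\le(2+2\beta)\tau\omega_k.\tag{14}$$

By Lemma 6(a), $\langle y_j,B_jy_j\rangle\ge\tau^2\langle a,A_ja\rangle$. Taking the supremum over $x$ gives $\alpha\le2(1+2\beta)\omega_k$. By symmetry, $\beta\le2(1+2\alpha)\omega_k$. Hence $\alpha,\beta\le1/2$, and (14) gives the bound on $PY^k$.

Let $\zeta$ be the larger of $\|K_1^{-1/2}P\widehat U_k\|$ and $\|K_2^{-1/2}Q\widehat V_k\|$. We have $\widehat U_k=Y^k\widehat V_kS^{-1}$ and $\widehat V_k=(Y^k)^\top\widehat U_kS^{-1}$ with a diagonal $S\succeq\tau I$. Thus $\zeta\le3\omega_k(1+\zeta)$, and so $\zeta\le5\omega_k\le1/2$. Finally, $\|P\widehat U_k\|<1$ forces $\widehat U_k$ to have at most $r_0$ columns. □

We next apply the one-step identity of Lei and Zhou. Write $F_k=F(X^k)$, and for a matrix $Z$ put

$$\mathcal E_k(Z)=D^{Y^k}(Z,X^k)+9F_k .$$

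**Lemma 8.** *If $\omega_{T+1}\le1/10$, then for all $k\le T$ and all $Z$,*

$$F_{k+1}\le F_k,\qquad\eta_k\big(F_k-F(Z)\big)\le\mathcal E_k(Z)-\mathcal E_{k+1}(Z).\tag{15}$$

*Moreover, for $k\le T+1$,*

$$\tfrac14\|\Delta^k\|_F^2-Cr_0w^2\le F_k\le\|\Delta^k\|_F^2+Cr_0w^2.\tag{16}$$

*Proof.* Let

$$J=\langle Y^{k+1}-Y^k,X^{k+1}-X^k\rangle=D^{Y^k}(X^{k+1},X^k)+D^{Y^{k+1}}(X^k,X^{k+1}).$$

Then $J\ge\|X^{k+1}-X^k\|_F^2$. By Lemma 7, Proposition 5(c) applies to $X^{k+1}-X^k$ with the pair $(\widehat U_{k+1},\widehat V_k)$. Since $F$ is quadratic,

$$\eta_k(F_k-F_{k+1})=J-\frac{\eta_k}{2p}\|\mathcal P_\Omega(X^{k+1}-X^k)\|_F^2\ge\Big(1-\frac34\cdot\frac{11}{10}\Big)J\ge\frac J6 .$$

So $0\le J\le9(F_k-F_{k+1})$. Expanding the definitions, as in the proof of [20, Proposition 5], gives

$$D^{Y^k}(Z,X^k)-D^{Y^{k+1}}(Z,X^{k+1})=\eta_k\langle X^k-Z,\nabla F(X^k)\rangle-D^{Y^{k+1}}(X^k,X^{k+1}).$$

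By convexity the right side is at least $\eta_k(F_k-F(Z))-J$. This proves (15). For (16), apply Proposition 5(c) with the pair $(U_0,\widehat V_k)$, and use $|\langle W_0,\Delta^k\rangle|\le w\sqrt{2r_0}\|\Delta^k\|_F$. □

These inequalities control both the error and its sum over time. The argument for the sum is of the type used to bound the length of descent trajectories from an error bound [7].

**Lemma 9.** *If $T\ge0$ and $\omega_{T+1}\le1/10$, the following statements hold.*

*(a) $\|\Delta^k\|_F\lesssim\sqrt{r_0}\,\big(\tau/(1+t_k)+w\big)$ for $k\le T+1$.*

*(b) $\|\Delta^k\|_F\lesssim\|M_0\|_F\exp(-cs_{r_0}t_k/\tau)+\sqrt{r_0}\,w$ for $k\le T+1$.*

*(c) $\sum_{k\le T+1}\eta_k\|\Delta^k\|_F\lesssim\tau\sqrt{r_0L}+\sqrt{r_0}\,w\,t_{T+1}$.*

*Proof.* By (16), $F_1\lesssim r_0\tau^2$. By monotonicity, $\|\Delta^k\|_F\lesssim\sqrt{r_0}\tau$ for all $k\le T+1$. For positive $x\ge\sqrt{r_0}w$, let

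$$I_x=\{k\le T:x^2<F_k\le4x^2\},\qquad h(x)=\sum_{k\in I_x}\eta_k .$$

The set $I_x$ consists of consecutive integers, and it is empty unless $x\lesssim\sqrt{r_0}\tau$. On it, $\|\Delta^k\|_F\lesssim x$. Sum (15) with $Z=M_0$ over $I_x$, using $F(M_0)=0$ and $\mathcal E_k(M_0)\ge-Cx^2$ for all $k\le T+1$. Lemma 6(b) at the first index of $I_x$ gives

$$x^2h(x)\lesssim x^2+\tau\sum_{j\le r_0}\min\{s_j,d_j^2/s_j\},\qquad\sum_jd_j^2\lesssim x^2.\tag{17}$$

Since $\min\{s_j,d_j^2/s_j\}\le d_j$ and $\tau\ge s_{r_0}$, it follows that

$$h(x)\lesssim\sqrt{r_0}\,\tau/x\qquad\text{and}\qquad h(x)\lesssim\tau/s_{r_0}.$$

If $F_k\le4r_0w^2$, then (a) and (b) follow from (16). Otherwise put $x_0=\sqrt{F_k}/2$. Every $j<k$ lies in $I_{2^mx_0}$ for some $m\ge0$ with $4^mx_0^2<F_1$. The two bounds on $h$ give

$$t_k\lesssim\sqrt{r_0}\,\tau/x_0\qquad\text{and}\qquad t_k\lesssim\frac\tau{s_{r_0}}\Big(1+\log\frac{F_1}{F_k}\Big).$$

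Together with (16), these prove (a) and (b).

For (c), split $s_1,\dots,s_{r_0}$ into at most $L$ groups, where group $g$ has $r_g$ members lying in an interval $(a_g/2,a_g]$. By (17),

$$x\,h(x)\lesssim x+\tau\sum_g\min\{r_ga_g/x,\ x/a_g\}.$$

Sum this over the integer powers of two with $\sqrt{r_0}w\le x\lesssim\sqrt{r_0}\tau$. The series are geometric, and the total is $\lesssim\tau\sqrt{r_0}+\tau\sum_g\sqrt{r_g}\lesssim\tau\sqrt{r_0L}$. Indices $k\le T$ that lie in none of these sets have $\|\Delta^k\|_F\lesssim\sqrt{r_0}w$. The term $k=T+1$ is $\lesssim\sqrt{r_0}\tau$. □

To use (12) we need the kernel norm in place of the Frobenius norm. It is governed by the $2n\times r_0$ matrix

$$q^k=\begin{pmatrix}K_1^{-1/2}PY^kV_0\\K_2^{-1/2}Q(Y^k)^\top U_0\end{pmatrix},$$

which nearly solves a linear recursion with constant coefficient matrix

$$\Lambda=\operatorname{diag}(\phi(s_1),\dots,\phi(s_{r_0}))\preceq\tfrac12I .$$

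**Lemma 10.** *If $\omega_k\le1/50$, then $\|q^k\|_F\le\sqrt{r_0}\tau$ and*

$$\|\Delta^k\|_K\lesssim\|\Delta^k\|_F+\|q^k\Lambda\|_F.\tag{18}$$

*Moreover, $q^{k+1}=q^k(I-\eta_k\Lambda)+\eta_kg^k$ with*

$$\|g^k\|_F\lesssim(\omega_k+\varepsilon\sqrt{r_0})\|\Delta^k\|_K+\sqrt{r_0}\,w.\tag{19}$$

*Proof.* We drop the index $k$. The bound on $q$ follows from Lemma 7 and $K_2^{1/2}V_0=V_0$. Let $B_*=\phi(\operatorname{abs}(M_0))=V_0\Lambda V_0^\top$. From $X=YB$,

$$K_1^{-1/2}PXV_0=K_1^{-1/2}PYV_0\Lambda+R,\qquad R=\big(K_1^{-1/2}PYK_2^{1/2}\big)K_2^{-1/2}(B-B_*)V_0.\tag{20}$$

Since $QB_*=0$ and $QX^\top=-Q\Delta^\top$, Lemma 6(a) gives

$$\|K_2^{-1/2}(B-B_*)\|_F\le\|B-B_*\|_F+\|K_2^{-1/2}QB\|_F\le\frac{\sqrt2\|\Delta\|_F+\|K_2^{-1/2}Q\Delta^\top\|_F}\tau .$$

Both Frobenius norms in the last expression are at most $\|\Delta\|_K$. So $\|R\|_F\le8\omega\|\Delta\|_K$ by Lemma 7. The same holds with rows and columns exchanged.

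Split $\Delta$ into four blocks by means of $P$ and $Q$. The block $(I-P)\Delta(I-Q)$ has kernel norm at most $\|\Delta\|_F$. By (20), each of the two mixed blocks has kernel norm at most $\|q\Lambda\|_F+8\omega\|\Delta\|_K$. The last block is $P\Delta Q=(P\widehat U)\widehat U^\top\Delta Q$, and by Lemma 7 its kernel norm is at most $5\omega\|\Delta\|_K$. Since $21\omega\le1/2$, (18) follows.

By (11) and (20), the upper half of $g$ is $-R+K_1^{-1/2}PEV_0$. The second term has Frobenius norm at most $\sqrt{r_0}\|E\|_\diamond\le\sqrt{r_0}(\varepsilon\|\Delta\|_K+w)$. The lower half is analogous, which proves (19). □

We can now verify the hypothesis of these lemmas up to the stopping time.

**Proposition 11.** *There is an absolute constant $c_0\in(0,1/10]$ such that $\varepsilon L\sqrt r\le c_0$ and $wt_{T+1}\le c_0\tau$ imply $\omega_{T+1}\le1/50$.*

*Proof.* We begin with two discrete maximal regularity estimates. If $x^1=0$ and $x^{k+1}=x^k(I-\eta_k\Lambda)+\eta_kf^k$ for $k\le m$, then

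$$\sum_{k\le m}\eta_k\|x^k\Lambda\|_F^2\le\sum_{k\le m}\eta_k\|f^k\|_F^2,\qquad\sum_{k\le m}\eta_k\|x^k\Lambda\|_F\le2\sqrt L\sum_{k\le m}\eta_k\|f^k\|_F.\tag{21}$$

For the first, let $y^k$ and $f_j^k$ be the $j$th columns of $x^k\Lambda$ and $f^k$. Since $0<\eta_k\Lambda_{jj}\le1$, convexity gives

$$|y^{k+1}|^2\le(1-\eta_k\Lambda_{jj})|y^k|^2+\eta_k\Lambda_{jj}|f_j^k|^2 .$$

Sum over $k$, divide by $\Lambda_{jj}$, and sum over $j$.

For the second, restrict to the columns of one dyadic group $g$. There the entries of $\Lambda$ lie in an interval $[\ell,2\ell]$ whose left endpoint is one of them, and

$$\|x_g^{k+1}\|_F\le(1-\eta_k\ell)\|x_g^k\|_F+\eta_k\|f_g^k\|_F .$$

Sum over $k$ and $g$, and use $\sum_g\|f_g^k\|_F\le\sqrt L\|f^k\|_F$.

Write $a_k=\|\Delta^k\|_K$ and $\Gamma=C_1\sqrt{r_0L}$, where $C_1\ge1$ will be chosen below. We prove by induction on $m\le T$ that

$$\sum_{k\le m}\eta_ka_k\le\Gamma\tau.\tag{22}$$

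The case $m=0$ is trivial. Suppose (22) holds for $m-1$. By (12),

$$\omega_k\le\varepsilon\Gamma+wt_k/\tau\le(C_1+1)c_0,\qquad k\le m.\tag{23}$$

We will take $(C_1+1)c_0$ below a small absolute constant, at most $1/50$. The implied constants below then depend on neither $C_1$ nor $c_0$. Lemma 9 applies with $m-1$ in place of $T$, and Lemma 10 applies for $k\le m$. They give, for $k\le m$,

$$t_k\|\Delta^k\|_F\lesssim\sqrt{r_0}\tau,\qquad a_k\lesssim\sqrt{r_0}\tau,\qquad\|q^{k+1}\|_F\le\|q^k\|_F+\eta_k\|g^k\|_F\lesssim\sqrt{r_0}\tau .$$

All sums below run over $k\le m$. The matrices $x^k=t_kq^k$ satisfy the recursion preceding (21) with $f^k=t_kg^k+q^{k+1}$. By (18), (19) and the first estimate in (21),

$$\sum\eta_kt_k^2a_k^2\lesssim r_0\tau^2t_{m+1}+(\omega_m+\varepsilon\sqrt{r_0})^2\sum\eta_kt_k^2a_k^2 .$$

The last term can be absorbed on the left. The Cauchy–Schwarz inequality then yields

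$$\sum\eta_kt_ka_k\lesssim\sqrt{r_0}\,\tau\,t_{m+1}.\tag{24}$$

Now apply the second estimate in (21) to $q^k$ itself. With (18), (19), (23) and Lemma 9(c), it gives

$$\sum\eta_ka_k\lesssim\tau\sqrt{r_0L}+\sqrt L\Big(\varepsilon\Gamma\sum\eta_ka_k+\frac w\tau\sum\eta_kt_ka_k+\sqrt{r_0}\,wt_{m+1}\Big).$$

We have $\sqrt L\,\varepsilon\Gamma\le C_1c_0$ and $wt_{m+1}\le\tau$. By (24), there is an absolute constant $C_2\ge1$ with

$$\sum\eta_ka_k\le C_2\tau\sqrt{r_0L}+C_2C_1c_0\sum\eta_ka_k .$$

Choose $C_1=2C_2$, and then $c_0$ so small that $C_2C_1c_0\le1/2$ and the earlier requirement holds. This proves (22). The case $m=T$ and (12) give $\omega_{T+1}\le(C_1+1)c_0\le1/50$. □

It remains to choose the truncation according to the stopping time.

*Proof of Theorem 1.* We work on the event of Proposition 5. By (3), we may assume $\varepsilon\max\{1,L\sqrt r\}\le c_0$. Fix admissible parameters and $T$, and put $\lambda=\lambda_T=\tau/t_{T+1}$ and $c=c_0/3$. If $\lambda\ge C\rho$ with $C$ large, then $c\lambda\ge\max\{\rho,\|W\|_\diamond\}$.

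Let $r_0=\#\{j:s_j>c\lambda\}\le r$, let $M_0$ be the corresponding truncation, and put $M_1=M_+-M_0$. The kernels act as the identity on the singular vectors of $M_1$. So $\|M_1\|_\diamond\le c\lambda$ and $\|M_1\|_K\le\sqrt r\,c\lambda$. Since $W_0=W+M_1+\mathcal HM_1$, we obtain

$$\|W_0\|_\diamond\le w:=3c\lambda,\qquad wt_{T+1}=c_0\tau .$$

If $r_0=0$, induction gives $Y^k=t_kW_0$, $\|Y^k\|\le\tau$ and $X^k=0=M_0$ for $k\le T+1$. If $r_0\ge1$, then $w\le3s_1\le3\tau$, so Proposition 11 and Lemmas 7 and 9(a) apply. In both cases $\operatorname{rank}X^{T+1}\le r_0$ and $\|X^{T+1}-M_0\|_F^2\lesssim r_0\lambda^2$. Hence

$$\|X^{T+1}-M\|_F^2\lesssim r_0\lambda^2+\sum_{j>r_0}s_j^2\lesssim\sum_j\min\{s_j^2,\lambda^2\}.\qquad\square$$

## 5 Efficiency of SVT

This section proves Theorem 2. We apply the mirror descent inequality (15) only to the later part of the run, and compare with the oracle approximation. By then the Bregman distance to it is of second order in the error. This is why no shrinkage bias appears in the leading term.

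*Proof of Theorem 2.* We use Section 4 with $M_0=M$, $W_0=W=p^{-1}\mathcal P_\Omega\xi$ and $w=\|W\|_\diamond\lesssim\nu$. Write $t=t_{T+1}$ and $\lambda=\lambda_T=\tau/t$. For large $C$ we have $w\le s_r/2\le\tau$ and $w\le c_0\lambda$. So Proposition 11 applies, and Part (a) is Lemma 9(b).

For Part (b), let $Z=M+\mathcal P_{\mathcal T}W$. We have $\|\mathcal P_{\mathcal T}W\|_F^2\le2rw^2$, and Proposition 5(c) gives

$$F(Z)\le-\tfrac12\|\mathcal P_{\mathcal T}W\|_F^2+\varepsilon rw^2.\tag{25}$$

In orthonormal bases extending $U$ and $V$,

$$Z=\begin{pmatrix}\Sigma+W_{11}&W_{12}\\W_{21}&0\end{pmatrix},\qquad\Sigma=\operatorname{diag}(s_1,\dots,s_r).$$

The $r$ largest singular values of $Z$ are at least $s_r/2$. Placing $W_{21}(\Sigma+W_{11})^{-1}W_{12}$ in the lower right corner produces a matrix of rank $r$. So the remaining nonzero singular values of $Z$, of which there are at most $r$, are bounded by $2w^2/s_r$.

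Since $t\ge s_r/\lambda\ge C$ and $\eta_k\le3/2$, there is an index $l$ with $t/3\le t_l\le t/2$. By Lemma 9(a) and (16), we have $\|\Delta^k\|_F^2\lesssim r\lambda^2$ and $|F_k|\lesssim r\lambda^2$ for $l\le k\le T+1$. In particular $\|X^l-Z\|_F^2\lesssim r\lambda^2$. In Lemma 6(b), use the second term of the minimum for the $r$ large singular values of $Z$ and the first term for the others. This gives

$$D^{Y^l}(Z,X^l)\lesssim\frac\tau{s_r}\,r\lambda^2 .$$

Sum (15) from $l$ to $T$ and use the monotonicity of $F_k$ to get

$$F_{T+1}-F(Z)\le\frac{D^{Y^l}(Z,X^l)+9(F_l-F_{T+1})}{t-t_l}\lesssim\frac\lambda{s_r}\,r\lambda^2.\tag{26}$$

On the other hand, put $N=X^{T+1}-M$. Since $\operatorname{rank}X^{T+1}\le r$, Lemma 6(c) gives

$$|\langle W-\mathcal P_{\mathcal T}W,N\rangle|\le w\|PX^{T+1}Q\|_*\le3w\|N\|_F^2/s_r .$$

Together with Proposition 5(c), this yields

$$F_{T+1}\ge\tfrac12\|N-\mathcal P_{\mathcal T}W\|_F^2-\tfrac12\|\mathcal P_{\mathcal T}W\|_F^2-\Big(\frac\varepsilon2+\frac{3w}{s_r}\Big)\|N\|_F^2 .$$

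Combining this with (25), (26) and $\|N\|_F^2\lesssim r\lambda^2$, we conclude that

$$\|N-\mathcal P_{\mathcal T}W\|_F^2\lesssim\Big(\varepsilon+\frac\lambda{s_r}\Big)r\lambda^2 .$$

This proves Part (b). □

## Appendix. Proof of Lemma 6

We use the Araki–Yamagami inequality [2], which states that $\|\operatorname{abs}(X)-\operatorname{abs}(Z)\|_F\le\sqrt2\|X-Z\|_F$.

We first prove (a). On a pair of singular vectors of $Y$ with singular value $s$, the matrices $A$ and $B$ act by the factor $\phi((s-\tau)_+)$. This factor is $1-\tau/s$ if $s>\tau$ and $0$ otherwise, which gives all statements but the last. For the last, recall that an $\ell$-Lipschitz scalar function is $\ell$-Lipschitz on symmetric matrices in the Frobenius norm. This is seen by comparing entries in the two eigenbases. We apply it to $\phi$, which is $(1/\tau)$-Lipschitz on $[0,\infty)$.

We now prove (b). The matrix $S=(Y-X)/\tau$ satisfies $\|S\|\le1$, $\langle S,X\rangle=\|X\|_*$ and $S\operatorname{abs}(X)=X$. If $\widehat Q$ projects onto the kernel of $X$, then also $I-S^\top S\preceq\widehat Q$. Write a singular value decomposition $Z=\sum_jz_jx_jy_j^\top$. Then

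$$D^Y(Z,X)=\tfrac12\|X-Z\|_F^2+\tau\sum_jz_j(1-x_j^\top Sy_j).$$

We have $1-x_j^\top Sy_j\le2$, and also

$$2(1-x_j^\top Sy_j)=|Sy_j-x_j|^2+1-|Sy_j|^2\le|Sy_j-x_j|^2+|\widehat Qy_j|^2=:d_j^2/z_j^2 .$$

It remains to bound

$$\sum_jd_j^2=\|S\operatorname{abs}(Z)-Z\|_F^2+\|Z\widehat Q\|_F^2 .$$

Here $S\operatorname{abs}(Z)-Z=S(\operatorname{abs}(Z)-\operatorname{abs}(X))+X-Z$ and $Z\widehat Q=(Z-X)\widehat Q$. So the sum is at most $((1+\sqrt2)^2+1)\|X-Z\|_F^2\le7\|X-Z\|_F^2$.

Finally we prove (c). Put $e=\|X'-Z\|_F$, and write $X'$ in blocks $X_{11},X_{12},X_{21},X_{22}$ relative to the column and row spaces of $Z$. Choose bases in which the $l\times l$ block $X_{11}$ is diagonal and nonnegative. Let $m$ be the number of its diagonal entries below $z_l/2$. Mirsky's inequality for singular values gives $m\le4e^2/z_l^2$.

Let $X_0$ be the diagonal submatrix formed by the other $l-m$ entries. Its Schur complement in $X'$ has rank at most $m$. Hence $X_{22}-\widetilde X_{21}X_0^{-1}\widetilde X_{12}$ has rank at most $m$, where $\widetilde X_{21},\widetilde X_{12}$ are the corresponding submatrices of $X_{21},X_{12}$. The subtracted product has nuclear norm at most

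$$\frac2{z_l}\|X_{21}\|_F\|X_{12}\|_F\le\frac{e^2}{z_l}.$$

So the singular values of $X_{22}$ after the $m$th have sum at most $e^2/z_l$. The first $m$ have sum at most $\sqrt m\,e\le2e^2/z_l$. This proves (c). □

## References

[1] E. Abbe, J. Fan, K. Wang, and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 48(3):1452–1474, 2020.

[2] H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Communications in Mathematical Physics*, 81:89–96, 1981.

[3] F. Bach. Sharp analysis of low-rank kernel matrix approximations. In *Conference on Learning Theory*, 2013.

[4] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44(4):2479–2506, 2016.

[5] M. Bayati, M. Lelarge, and A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Annals of Applied Probability*, 25(2):753–822, 2015.

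[6] S. Bhojanapalli and P. Jain. Universal matrix completion. In *International Conference on Machine Learning*, 2014.

[7] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. *Mathematical Programming*, 165:471–507, 2017.

[8] J.-F. Cai, E. J. Candès, and Z. Shen. A singular value thresholding algorithm for matrix completion. *SIAM Journal on Optimization*, 20(4):1956–1982, 2010.

[9] J.-F. Cai, X. Lu, and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

[10] E. J. Candès and Y. Plan. Matrix completion with noise. *Proceedings of the IEEE*, 98(6):925–936, 2010.

[11] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57(4):2342–2359, 2011.

[12] Y. Chen, Y. Chi, J. Fan, C. Ma, and Y. Yan. Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM Journal on Optimization*, 30(4):3098–3121, 2020.

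[13] Y. Chen, J. Fan, C. Ma, and Y. Yan. Inference and uncertainty quantification for noisy matrix completion. *Proceedings of the National Academy of Sciences*, 116(46):22931–22937, 2019.

[14] M. Hardt and M. Wootters. Fast matrix completion without the condition number. In *Conference on Learning Theory*, 2014.

[15] P. Jain and P. Netrapalli. Fast exact matrix completion with finite samples. In *Conference on Learning Theory*, 2015.

[16] J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian. Matrix completion in almost-verification time. In *IEEE Symposium on Foundations of Computer Science*, 2023.

[17] R. H. Keshavan, A. Montanari, and S. Oh. Matrix completion from noisy entries. *Journal of Machine Learning Research*, 11:2057–2078, 2010.

[18] O. Klopp. Matrix completion by singular value thresholding: sharp bounds. *Electronic Journal of Statistics*, 9(2):2348–2369, 2015.

[19] V. Koltchinskii, K. Lounici, and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics*, 39(5):2302–2329, 2011.

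[20] Y. Lei and D.-X. Zhou. Analysis of singular value thresholding algorithm for matrix completion. *Journal of Fourier Analysis and Applications*, 25(6):2957–2972, 2019.

[21] S. Matet, L. Rosasco, S. Villa, and B. L. Vu. Don't relax: early stopping for convex regularization. arXiv:1707.05422, 2017.

[22] S. Negahban and M. J. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *Journal of Machine Learning Research*, 13:1665–1697, 2012.

[23] S. Osher, F. Ruan, J. Xiong, Y. Yao, and W. Yin. Sparse recovery via differential inclusions. *Applied and Computational Harmonic Analysis*, 41(2):436–469, 2016.

[24] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

[25] V. Yurinsky. *Sums and Gaussian Vectors*. Lecture Notes in Mathematics 1617. Springer, 1995.
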